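\documentclass[11pt,reqno]{amsart}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Circular rooms and the collision energy]{Circular rooms and sharp
coercivity bounds for the collision energy of planar crowd flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

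\begin{document}

\begin{abstract}
Ashrafyan and Gomes measure collisions in a dense stationary crowd by
the total variation of the trace-free Hessian of the stream function.
They show that this energy is coercive on every bounded Lipschitz domain
other than a disk. We replace the Lipschitz hypothesis by a condition on
inscribed disks. The opening of a disk in a bounded open planar set is
the largest distance from a point of its circle to the boundary of the
set. Let $\eta$ be the infimum of the ratio of opening to radius. For
stream functions that vanish continuously on the boundary, we prove that
the energy is at least $c\eta^2$ times the $L^2$ norm of the velocity,
with $c$ absolute. For the same flows and $1<p<\infty$, Korn's
inequality holds with constant $C_p\eta^{-\max\{1,2/p\}}$. These
exponents are optimal. Coercivity in $W^{1,1}$ holds if disks of radius
$r$ have opening at least $cr^{3/2}$, and $3/2$ cannot be increased.
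If the domain is simply connected and $\eta>0$, then every finite-energy
boundary datum, imposed in the continuous sense, admits a minimizer.
This covers domains with arbitrary outward cusps. Existence can fail if
the ratio of opening to radius tends to zero, however slowly. Finally,
we construct a Jordan domain, Lipschitz except at one point, on which
the saddle datum $x_1x_2$ has no minimizer.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A dense crowd in stationary motion can be described by an incompressible
velocity $D^\perp\psi$ on a planar domain $\Omega$. The boundary values
of the stream function $\psi$ fix the flux through the boundary. From
the rate at which neighbors approach one another, Ashrafyan and Gomes
\cite{AG} derived the collision energy
\[
 \J[\psi]=\frac1\pi|TD^2\psi|(\Omega),\qquad
 TD^2\psi=(2\partial_{12}\psi,\ \partial_{11}\psi-\partial_{22}\psi).
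\]
They proved that $\J$ has a minimizer on every bounded simply connected
Lipschitz domain, provided that the boundary data have a lifting of
finite energy. Their proof rests on a dichotomy. In a disk, the crowd
can rotate at no cost without crossing the boundary. In every other
bounded Lipschitz domain, functions $u$ with zero trace satisfy
\begin{equation}\label{eq:AG}
 \|u\|_{W^{1,1}(\Omega)}\le C(\Omega)\,|TD^2u|(\Omega);
\end{equation}
see \cite[Propositions 4.2 and 4.4]{AG}. The constant comes from a
compactness argument. The authors observe that optimizing the shape of
$\Omega$ will require control of the ways in which domains degenerate.

Estimate \eqref{eq:AG} is an $L^1$ relative of Korn's inequality for
fields tangent to the boundary. Desvillettes and Villani \cite{DV}
proved the $L^2$ inequality on $C^1$ domains without rotational
symmetry. Their constant involves the constant of Korn's second
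inequality, which has no boundary condition, and Grad's number, for
which Figalli \cite{Fi} gave a geometric lower bound. Bauer and Pauly
\cite{BP} found an explicit constant for piecewise $C^2$-concave
domains. Lewicka and M\"uller \cite{LM} studied the best constant on
Lipschitz domains and showed that it can blow up on thin shells. These
results hold in every dimension and do not assume incompressibility.
Korn's second inequality extends to John domains \cite{ADM,DRS}.
However, Jiang and Kauranen \cite{JK} proved that it fails on every
bounded simply connected planar domain that is not a John domain. An
argument based on that inequality therefore stops at the John class.

We show that, for the flows in \eqref{eq:AG}, no regularity of the
boundary is needed. The only possible obstruction is the one found in
\cite{AG}, but it may occur at any scale and in any part of $\Omega$:
an almost closed circular room. For a disk $B\subset\Omega$ of radius
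$r(B)$, put
\[
 \delta(B)=\max_{x\in\partial B}\dist(x,\partial\Omega),\qquad
 \eta=\inf_{B\subset\Omega}\frac{\delta(B)}{r(B)},\qquad
 \Lambda=\sup_{B\subset\Omega}\frac{r(B)^3}{\delta(B)^2}.
\]
Let $\Omega$ be any bounded open set, and let $u$ vanish continuously on
$\partial\Omega$. Theorem~\ref{thm:main} gives
\begin{gather*}
 \|u\|_{L^\infty}+\|Du\|_{L^2}\le C\eta^{-2}|TD^2u|(\Omega),\qquad
 \|Du\|_{L^1}\le C\Lambda\,|TD^2u|(\Omega),\\
 \|D^2u\|_{L^p(\Omega)}\le C_p\,\eta^{-\max\{1,2/p\}}
 \|TD^2u\|_{L^p(\Omega)}\qquad(1<p<\infty),
\end{gather*}
whenever the geometric factor is finite. The constants do not depend on
$\Omega$. Apart from disks, all John domains and all domains with
continuous boundary have $\eta>0$. Thus the last inequality holds on
many domains on which Korn's second inequality is false. As a
consequence, the existence theorem of \cite{AG} extends to all bounded
simply connected domains with $\eta>0$. Here the boundary condition is
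imposed in the continuous sense, which agrees with the trace sense on
Lipschitz domains.

We then show that none of this can be improved in terms of $\delta$.
Two overlapping disks that turn in opposite directions, like gears,
attain the exponents $2$ and $2/p$, and ellipses attain the exponent
$1$. The condition $\delta(B)\ge c\,r(B)^\gamma$ guarantees
\eqref{eq:AG} exactly when $\gamma\le3/2$. No condition
$\delta(B)\ge c\,r(B)h(r(B))$ with $h(0+)=0$ guarantees a minimizer in
our class. There is also a Jordan domain, Lipschitz away from one point,
on which the saddle datum of \cite[Section 6]{AG} has no minimizer,
either in our class or in the class of \cite{AG}. These statements
concern the worst domain with given openings. We do not claim that
$\eta>0$ is necessary for each individual domain.

The proof of the lower bounds has three steps. First, we join each point
by a chain of growing disks to a \emph{summit}, from which no disk of
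twice the size can be reached. Chains of this kind are standard on John
domains \cite{DRS}. An arbitrary domain has many summits, and we show
that their neighborhoods have bounded overlap. A different decomposition
of planar domains into John pieces is due to Friedrich \cite{Fr}.
Second, we prove a one-sided estimate with no geometric hypothesis: on
$\{u>0\}$, the energy controls the positive part of the local averages
of $\Delta u$. Third, a summit with a large average must lie in a
circular room that rotates almost rigidly. Just outside the door of this
room, $u$ has changed sign but the rotation has not. The one-sided
estimate applies there, and it charges the rotation on an area of order
$\delta^2$.

Section~\ref{sec:notation} collects notation and the classical results
that we use. Section~\ref{sec:prelim} treats approximation by rigid
flows and introduces the admissible class and the openings.
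Section~\ref{sec:summits} develops the geometry of summits.
Section~\ref{sec:main} proves the lower bounds and the existence
theorem, and Section~\ref{sec:examples} contains the examples.

\section{Notation}\label{sec:notation}

Throughout, $\Omega\subset\R^2$ is a nonempty bounded open set. It is a
\emph{domain} if it is connected. We write
\[
 d(x)=\dist(x,\R^2\setminus\Omega),\qquad \rho=\max d .
\]
Disks $B_r(z)$ are open. The space $C_0(\Omega)$ consists of the
continuous functions on $\R^2$ that vanish outside $\Omega$, and
$\mathcal M(\Omega;\R^2)$ consists of the finite vector measures on
$\Omega$. Truncation shows that
$C_0(\Omega)\cap W^{1,p}(\Omega)\subset W^{1,p}_0(\Omega)$ for
$1\le p<\infty$. The letters $c$ and $C$ denote positive absolute
constants, and subscripts indicate any other dependence.

We put $D^\perp u=(\partial_2u,-\partial_1u)$ and
$Ev=(Dv+Dv^\top)/2$, so that $|TD^2u|=\sqrt2\,|E(D^\perp u)|$. The
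stream functions of the rigid flows form the space
\[
 \K=\{q(x)=a|x|^2+b\cdot x+b_0:\ a,b_0\in\R,\ b\in\R^2\},
\]
on which $TD^2$ vanishes. We call $a(q):=a$ the \emph{spin} of $q$.
When a function $u$ is under discussion, $\mu$ denotes the measure
$|TD^2u|$, and
\[
 \|\mu\|_{1,U}=\mu(U),\qquad
 \|\mu\|_{p,U}=\|TD^2u\|_{L^p(U)}\quad(1<p<\infty).
\]
The last quantity is $+\infty$ if $TD^2u\notin L^p(U)$.

Let $U$ be a bounded Lipschitz domain and $u\in W^{1,1}(U)$. The
Sobolev--Korn inequality \cite[Chapter II]{Te} and Korn's second
inequality \cite{ADM}, applied to $D^\perp u$, give
\begin{align}
 \min_{q\in\K}\|u-q\|_{W^{1,2}(U)}&\le C_U\,\mu(U),\label{eq:SK}\\
 \min_{q\in\K}\|u-q\|_{W^{2,p}(U)}&\le C_{U,p}\|\mu\|_{p,U}
 \qquad(1<p<\infty).\label{eq:Korn}
\end{align}
The space $BD(U)$ consists of the integrable fields $v$ for which $Ev$
is a finite measure. It embeds compactly in $L^1(U;\R^2)$, and extension
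by zero maps it into $BD(\R^2)$; see \cite[Chapter II]{Te}. We also use
Strauss's inequality \cite{St}:
$\|v\|_{L^2}\le C\|Ev\|_{L^1}$ for $v\in C_c^\infty(\R^2;\R^2)$.

\section{Rigid flows, admissible flows and openings}\label{sec:prelim}

\subsection{Approximation by rigid flows}

In the plane, the energy controls $u$ pointwise. The next two lemmas are
instances of known principles \cite{Re,RS}, and we include their short
proofs. For a disk $B$, let $\Pi_B$ be the orthogonal projection of
$L^2(B)$ onto $\K$.

\begin{lemma}[Estimates on a disk]\label{lem:disk}
Let $u$ be continuous on $\overline B$, with
$TD^2u\in\mathcal M(B;\R^2)$. Then
\begin{align}
 \|u-\Pi_Bu\|_{L^\infty(B)}+\|D(u-\Pi_Bu)\|_{L^2(B)}&\le C\mu(B),
 \label{eq:disk1}\\
 \|D^2(u-\Pi_Bu)\|_{L^p(B)}&\le C_p\|\mu\|_{p,B}\qquad(1<p<\infty).
 \label{eq:diskp}
\end{align}
\end{lemma}

\begin{proof}
By scaling, dilation and mollification, we may assume that $B=B_1(0)$
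and that $u$ is smooth on $\overline B$. For every $q\in\K$ we have
$u-\Pi_Bu=(u-q)-\Pi_B(u-q)$. In view of \eqref{eq:SK} and
\eqref{eq:Korn}, it therefore suffices to find $q\in\K$ with
$\|u-q\|_{L^\infty(B)}\le C\mu(B)$.

Fix $\varphi\in C_c^\infty(B)$ with integral one. Let $P$ be the
average, with weight $\varphi(y)$, of the quadratic Taylor polynomials
of $u$ at $y$. Then
\[
 u(x)-P(x)=\frac12\int_0^1s^2\int_B\varphi(y)\,
 D^3u(x+s(y-x))[x-y]^3\,dy\,ds .
\]
Each third derivative of $u$ is a linear combination of first
derivatives of $f=TD^2u$. Integrating by parts in $y$ and substituting
$z=x+s(y-x)$, we obtain
\begin{align*}
 |u(x)-P(x)|&\le C\int_0^1s\int_B|x-y|^2\,|f(x+s(y-x))|\,dy\,ds\\
 &\le C\int_B|f(z)|\,|x-z|^2\int_{|x-z|/2}^\infty s^{-3}\,ds\,dz
 \le C\mu(B).
\end{align*}
Finally, $TD^2P=\int\varphi f$. Hence $P$ differs from an element of
$\K$ by a polynomial whose coefficients are at most $C\mu(B)$.
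\end{proof}

Suppose that the lemma applies to two disks $B,B'$ that both contain
$B_t(z)$. Then $|\Pi_Bu-\Pi_{B'}u|\le C\mu(B\cup B')$ on $B_t(z)$. All
norms on $\K$ are equivalent, so
\begin{equation}\label{eq:compare}
 \sup_{B_{100t}(z)}|D^k(\Pi_Bu-\Pi_{B'}u)|\le Ct^{-k}\mu(B\cup B'),
 \qquad k=0,1,2.
\end{equation}
Moreover, by \eqref{eq:compare} if $p=1$ and by \eqref{eq:diskp} if
$p>1$,
\begin{equation}\label{eq:comparep}
 |a(\Pi_Bu)-a(\Pi_{B'}u)|\le C_p\,t^{-2/p}\|\mu\|_{p,B\cup B'},
 \qquad 1\le p<\infty .
\end{equation}

\begin{lemma}[Functions on the whole plane]\label{lem:plane}
Let $u\in L^1(\R^2)$ have compact support, with
$TD^2u\in\mathcal M(\R^2;\R^2)$. Then $u$ has a continuous
representative, and
\[
 \|u\|_{L^\infty}+\|Du\|_{L^2}\le C|TD^2u|(\R^2).
\]
Let $u_n$ be such functions, with supports in a fixed bounded set and
with $|TD^2u_n|(\R^2)$ bounded. Then a subsequence converges to a
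function of the same kind, both in $W^{1,1}(\R^2)$ and pointwise outside
a countable set.
\end{lemma}

\begin{proof}
Strauss's inequality and mollification give the bound on $Du$. Testing
$TD^2u$ with a cutoff function on $B_r(x)$ gives at most
$C\|Du\|_{L^2(B_r(x))}$, so $TD^2u$ has no atoms. In complex notation,
$4\bar\partial^2u=\partial_{11}u-\partial_{22}u+2i\partial_{12}u$ and
\[
 u=\frac{\bar z}{\pi z}*\bar\partial^2u .
\]
The kernel is bounded, and it is continuous away from the origin. This
gives the uniform bound and, by dominated convergence, continuity.

For a sequence, the compact embedding of $BD$ gives a subsequence that
converges in $W^{1,1}$. We may also assume that $|TD^2u_n|$ converges
weakly-$*$ to a measure $\sigma$. The convolutions then converge at
every point that is not an atom of $\sigma$.
\end{proof}

\subsection{The admissible class}

The flows with no flux through the boundary are described by
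\[
 \V(\Omega)=\{u\in C_0(\Omega):\ TD^2u\in\mathcal M(\Omega;\R^2)\}.
\]
The derivatives are taken in $\Omega$ only, so sliding along
$\partial\Omega$ costs nothing.

\begin{hyp}[Domain and lifting]\label{ass:lifting}
The domain $\Omega$ is bounded and simply connected, and
$\psi_b\in W^{1,1}(\Omega)$ satisfies
$TD^2\psi_b\in L^1(\Omega;\R^2)$.
\end{hyp}

This assumption is used only for the minimization problem. Under it, we
put
\[
 \mathcal B=\{\psi\in W^{1,1}(\Omega):\psi-\psi_b\in\V(\Omega)\},\qquad
 \mathcal A=\{\psi\in\mathcal B:TD^2\psi\in L^1(\Omega;\R^2)\}.
\]

\begin{remark}[Agreement on Lipschitz domains]\label{rem:class}
In \cite{AG}, the boundary condition on $u=\psi-\psi_b$ is
$u\in W^{1,1}_0(\Omega)$. Our condition always implies it. On a
Lipschitz domain the converse holds. Indeed, if
$u\in W^{1,1}_0(\Omega)$ has finite energy, then the zero extension of
$D^\perp u$ lies in $BD(\R^2)$. By Lemma~\ref{lem:plane}, the zero
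extension of $u$ is continuous. Thus $\mathcal A$ and $\mathcal B$ are
the classes of \cite{AG} whenever $\Omega$ is Lipschitz.
\end{remark}

\subsection{Openings}

The \emph{opening} of a disk $B\subset\Omega$ is
$\delta(B)=\max_{\partial B}d$. As in the introduction,
\[
 \eta=\eta(\Omega)=\inf_{B\subset\Omega}\frac{\delta(B)}{r(B)},\qquad
 \Lambda=\Lambda(\Omega)=\sup_{B\subset\Omega}\frac{r(B)^3}{\delta(B)^2}.
\]
A disk of maximal radius has opening at most $\rho$. Therefore
\begin{equation}\label{eq:etaLambda}
 \eta\le1,\qquad \rho\le\Lambda\le\rho\,\eta^{-2}.
\end{equation}

\begin{proposition}[Domains with $\eta>0$]\label{prop:eta}
Let $\Omega$ be a bounded domain other than a disk. For each $r_0>0$,
the openings of the disks of radius at least $r_0$ are bounded away from
zero. If $\Omega$ is a John domain, or if it is locally the subgraph of
a continuous function, then $\eta>0$.
\end{proposition}

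\begin{proof}
The disks in $\Omega$ of radius at least $r_0$ form a compact family, on
which $\delta$ is continuous. If $\delta(B)=0$, then
$\partial B\subset\partial\Omega$, and so $B=\Omega$. This proves the
first assertion. It remains to treat $B=B_r(z)$ with $r$ small.

In a John domain, $z$ is joined to a fixed point $x_0$ by a unit-speed
curve $\gamma$ with $d(\gamma(t))\ge c_\Omega t$. If $x_0\notin B$, the
curve meets $\partial B$, and $\delta(B)\ge c_\Omega r$. If $x_0\in B$,
then $\delta(B)\ge d(x_0)-2r\ge r$.

Now let $\Omega$ be locally a subgraph. If $d(z)\ge2r$, then
$\delta(B)\ge r$. Otherwise $B$ lies well inside a boundary chart, and
its downward translate by $r$ is contained in $\Omega$. The center of
this translate lies on $\partial B$, so again $\delta(B)\ge r$.
\end{proof}

\section{Summits}\label{sec:summits}

In this section, $\Omega$ is an arbitrary bounded open set.

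\subsection{Summits and their neighborhoods}

We call $s\in\Omega$ a \emph{summit} if every disk $B\subset\Omega$ with
$s\in\overline B$ has radius less than $2d(s)$. For a summit $s$, put
\begin{gather*}
 \F(s)=\{B\subset\Omega:\ B\text{ is a disk},\ s\in\overline B,\
 r(B)\ge d(s)/2\},\\
 N(s)=\bigcup_{B\in\F(s)}\ \bigcup_{\xi\in\overline B\cap\Omega}
 B_{d(\xi)/2}(\xi).
\end{gather*}
The open set $N(s)$ contains every disk of $\F(s)$, and
$N(s)\subset\Omega\cap B_{7d(s)}(s)$. By Vitali's covering lemma, there
is a countable set $S$ of summits with two properties. The disks
$B_{d(s)/20}(s)$, $s\in S$, are disjoint, and every summit lies in
$B_{d(s)/4}(s)$ for some $s\in S$.

\begin{lemma}[Bounded overlap]\label{lem:overlap}
Each point lies in at most $C$ of the sets $N(s)$, $s\in S$.
\end{lemma}

\begin{proof}
Fix $y\in\Omega$, and let $S_y=\{s\in S:y\in N(s)\}$. For $s\in S_y$ we
have $|y-s|<7d(s)$, and hence $d(s)>d(y)/8$. By comparison of areas,
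for each $t>0$ at most $C$ points of $S_y$ satisfy
$t\le d(s)\le1600t$. This bounds the number of points with
$d(s)<200d(y)$. We sort the remaining points into a bounded number of
narrow sectors with vertex $y$. It then suffices to exclude a pair
$s,s'\in S_y$ with
\[
 d(s)\ge200\,d(s'),\qquad d(s')\ge200\,d(y),\qquad |e-e'|\le1/200,
\]
where $e$ and $e'$ are the directions of $s-y$ and $s'-y$.

Suppose that there is such a pair. Choose $B=B_r(z)\in\F(s)$ and
$\xi\in\overline B$ with $|y-\xi|<d(\xi)/2$. Then $d(\xi)<2d(y)$ and
$|y-\xi|<d(y)$. The lengths $L=|s-\xi|$ and $t=|s'-y|$ satisfy
\[
 L\ge d(s)/2>r/4,\qquad d(s')/2\le t\le7d(s')\le L/2 .
\]
Let $\zeta=\xi+t(s-\xi)/L$. Both $\xi$ and $s$ lie in $\overline B$, so
$r^2-|\zeta-z|^2\ge t(L-t)$. Consequently
$r-|\zeta-z|\ge tL/(4r)\ge t/16$. On the other hand,
\[
 |s'-\zeta|\le|y-\xi|+t|e'-e|+t\Bigl|e-\frac{s-\xi}L\Bigr|
 \le\frac t{100}+\frac t{200}+\frac{2t\,d(y)}L<\frac t{16}.
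\]
Thus $s'\in B$. Since $r\ge d(s)/2\ge2d(s')$, the point $s'$ is not a
summit. This is a contradiction.
\end{proof}

\subsection{Chains of growing disks}

Let $u\in\V(\Omega)$. For $x\in\Omega$ and $k=1,2$, define
\begin{gather*}
 W_x=B_{9d(x)/10}(x),\qquad q_x=\Pi_{W_x}u,\qquad a(x)=a(q_x),\\
 H_k(x)=\int_{\{y\in\Omega:\ |x-y|\le40d(y)\}}d(y)^{-k}\,d\mu(y).
\end{gather*}
The polynomial $q_x$ depends continuously on $x$. We have
\begin{equation}\label{eq:H}
 \|H_1\|_{L^1(\Omega)}\le C\rho\,\mu(\Omega),\qquad
 \|H_2\|_{L^p(\Omega)}\le C_p\|\mu\|_{p,\Omega}\quad(1\le p<\infty).
\end{equation}
The $L^1$ bounds follow from Fubini's theorem. For $p>1$, we use duality
and the inequality $\int\varphi H_2\,dx\le C\int M\varphi\,d\mu$, where
$\varphi\ge0$ and $M$ is the Hardy--Littlewood maximal operator.

\begin{lemma}[Reduction to summits]\label{lem:chain}
For each $x\in\Omega$ there is $s\in S$, in the same component of
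$\Omega$, such that $W_x\subset B_{5d(s)}(s)$ and
\[
 d(x)^{-k}\mu(W_x)+\sup_{W_x}|D^k(q_x-q_s)|\le CH_k(x),\qquad k=1,2.
\]
\end{lemma}

\begin{proof}
Put $x_0=x$. If $x_j$ is not a summit, it lies in the closure of a disk
in $\Omega$ of radius $2d(x_j)$. On the segment from $x_j$ to the center
of that disk, we find a point $x_{j+1}$ with
\[
 |x_{j+1}-x_j|\le d(x_{j+1})=2d(x_j).
\]
Since $d$ is bounded, the process stops at a summit $x_n$. Choose
$s\in S$ with $|x_n-s|<d(s)/4$, and put $x_{n+1}=s$. Then
$|x-x_j|\le2d(x_j)$ for $j\le n$, and $|x-s|\le3d(s)$. Also
$d(x)\le5d(s)/4$, so $W_x\subset B_{5d(s)}(s)$.

For $j\le n$, the disks $W_{x_j}$ and $W_{x_{j+1}}$ share a disk of
radius $d(x_j)/3$, and $W_x\subset B_{3d(x_j)}(x_j)$. By
\eqref{eq:compare}, the quantity to be estimated is at most
\[
 C\sum_{j=0}^{n+1}d(x_j)^{-k}\mu(W_{x_j}).
\]
If $y\in W_{x_j}$, then $d(x_j)/10\le d(y)\le2d(x_j)$ and
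$|x-y|\le40d(y)$. In particular, $y$ lies in at most $C$ of these
disks. Hence the sum is at most $CH_k(x)$.
\end{proof}

\subsection{The flow near a summit}

A summit has a wall nearby in every direction. Up to an error controlled
by the energy, this leaves only one possible motion: the rotation of an
inscribed disk.

\begin{lemma}[Structure at a summit]\label{lem:summit}
Let $u\in\V(\Omega)$, let $s$ be a summit, and put $m=\mu(N(s))$.
\begin{enumerate}
\item[(a)] If $u(s)\ge0$, then $d(s)^2a(s)\le Cm$.
\item[(b)] We have
$|q_s(s)|+d(s)|Dq_s(s)|\le C\bigl(m+d(s)^2|a(s)|\bigr)$.
\item[(c)] There is a disk $B^s=B_r(z)\in\F(s)$ with $r=d(z)$ such that
\[
 \bigl|u(x)-a(s)(|x-z|^2-r^2)\bigr|\le Cm\qquad\text{for }x\in B^s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $s=0$ and $d(s)=1$. Write $q=q_s$ and $a=a(s)$. Each
$B\in\F(s)$ shares a disk of radius $1/4$ with $W_s$. By
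\eqref{eq:disk1} and \eqref{eq:compare},
\begin{equation}\label{eq:close}
 |u-q|\le C_1m\quad\text{on }\overline B,\qquad B\in\F(s),
\end{equation}
where $C_1$ is absolute.

Let $e$ be a unit vector. The disks $B_t(te)$ increase with $t$ and have
$0$ on their boundaries. They lie in $\Omega$ for $t=1/2$, but not for
$t=2$. The largest one in $\Omega$ belongs to $\F(s)$, and its boundary
contains a point $\xi\in\partial\Omega$. Since $u(\xi)=0$, its radius
$t$ and the point $\xi$ satisfy
\begin{equation}\label{eq:wall}
 1\le|\xi|\le4,\qquad e\cdot\xi=\frac{|\xi|^2}{2t}\ge\frac14,\qquad
 |q(\xi)|\le C_1m .
\end{equation}

Suppose that $u(0)\ge0$, so that $q(0)\ge-C_1m$. Choose $e$ with
$Dq(0)=|Dq(0)|e$. Expanding $q(\xi)$ in \eqref{eq:wall} gives
\[
 |q(0)|+\tfrac14|Dq(0)|+a|\xi|^2\le3C_1m .
\]
This proves (a). It also proves (b), which is unchanged when $u$ is
replaced by $-u$.

If $|a|\le2C_1m$, then (c) holds with $z=0$, by (b) and
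\eqref{eq:close}. Otherwise we may assume that $A:=-a>2C_1m$. Write
$q=b_0-A|x-z|^2$ and $z=\ell e$, with $\ell\ge0$ and $|e|=1$. Then
\[
 q(x)=q(0)+2A\ell\,e\cdot x-A|x|^2 .
\]
Applying \eqref{eq:wall} in the direction $-e$ gives
$q(0)\ge A-C_1m>C_1m$. Applying it in the direction $e$ gives
\[
 q(0)+A|\xi|^2(\ell/t-1)\le C_1m .
\]
Therefore $\ell<t$, and $B_\ell(z)\subset B_t(te)\subset\Omega$. It
follows that $r:=d(z)\ge\ell$ and $1=d(0)\le r+\ell\le2r$. Hence
$B_r(z)\in\F(s)$. This disk touches $\partial\Omega$, so
\eqref{eq:close} gives $|b_0-Ar^2|\le C_1m$. Using \eqref{eq:close} once
more, we obtain (c).
\end{proof}

\section{Lower bounds and existence}\label{sec:main}

\subsection{A one-sided estimate}

Let $0\ne u\in\V(\Omega)$, and put $G=\{u\ne0\}$. Then $G$ is an open
subset of $\Omega$, and $u\in\V(G)$. Thus Section~\ref{sec:summits}
applies to $G$ as well as to $\Omega$. We mark the objects associated
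with $G$ by a hat, and define
\[
 g(x)=\bigl(\hat a(x)\sgn u(x)\bigr)^+\quad\text{for }x\in G,\qquad
 g=0\quad\text{outside }G .
\]
The function $g$ does not change when $u$ is replaced by $-u$.

\begin{proposition}[Control of the spin of one sign]\label{prop:onesided}
For $1\le p<\infty$, we have
$\|g\|_{L^p(\Omega)}\le C_p\|\mu\|_{p,\Omega}$.
\end{proposition}

\begin{proof}
The sign of $u$ is constant on each component of $G$. By
Lemmas~\ref{lem:chain} and~\ref{lem:summit}(a), each $x\in G$ therefore
lies in a disk $B_{5\hat d(s)}(s)$, $s\in\hat S$, such that
\[
 g(x)\le C\hat H_2(x)+C\hat d(s)^{-2}\mu(\hat N(s)).
\]
We integrate the $p$th power and use \eqref{eq:H}:
\[
 \int_Gg^p\,dx\le C_p\|\mu\|_{p,G}^p
 +C_p\sum_{s\in\hat S}\hat d(s)^{2-2p}\mu(\hat N(s))^p .
\]
By H\"older's inequality, each term of the sum is at most
$C_p\|\mu\|^p_{p,\hat N(s)}$. Lemma~\ref{lem:overlap} completes the
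proof.
\end{proof}

\subsection{The cost of a rotating room}

We return to the summits of $\Omega$. Let $r_s$ and $\delta_s$ be the
radius and the opening of the disk $B^s$ in Lemma~\ref{lem:summit}(c).
This disk belongs to $\F(s)$ and touches $\partial\Omega$, so
\[
 d(s)/2\le r_s<2d(s),\qquad \delta_s\le2r_s .
\]

\begin{proposition}[Estimate at a door]\label{prop:door}
Let $1\le p<\infty$, and let $s$ be a summit of $\Omega$ with
$\delta_s>0$. Then
\[
 r_s^{2/p}|a(s)|\le C_p\Bigl(\frac{r_s}{\delta_s}
 +\Bigl(\frac{r_s}{\delta_s}\Bigr)^{2/p}\Bigr)
 \bigl(\|\mu\|_{p,N(s)}+\|g\|_{L^p(N(s))}\bigr).
\]
\end{proposition}

\begin{proof}
Write $B^s=B_r(z)$, $\delta=\delta_s$ and $m=\mu(N(s))$. We may assume
that $A:=-a(s)>0$. Put $q^*=A(r^2-|x-z|^2)$.

\smallskip
\noindent\textbf{The sign of $u$ beyond the door.}
Choose a unit vector $\nu$ such that $\xi=z+r\nu$ satisfies
$d(\xi)=\delta$. The disk $B'=B_{\delta/2}(\xi)$ lies in $N(s)$, and it
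shares a disk of radius $\delta/4$ with $B^s$. On that common disk, both
$q^*$ and $\Pi_{B'}u$ are within $Cm$ of $u$. By the equivalence of
norms on $\K$, they are within $Cm$ of each other on $B'$. Hence
\[
 |u-q^*|\le C_2m\qquad\text{on }B',
\]
where $C_2$ is absolute. If $Ar\delta\le8C_2m$, the assertion follows
from H\"older's inequality, which gives
$m\le Cr^{2-2/p}\|\mu\|_{p,N(s)}$.

Assume therefore that $Ar\delta>8C_2m$, and put
$\zeta^\pm=\xi\pm\delta\nu/8$. We have $q^*\le-Ar\delta/8$ on
$B_{\delta/16}(\zeta^+)$, and $q^*(\zeta^-)\ge Ar\delta/8$. Thus
\[
 u<0\quad\text{on }B_{\delta/16}(\zeta^+),\qquad u(\zeta^-)>0 .
\]

\smallskip
\noindent\textbf{The spin beyond the door.}
Let $x\in B_{\delta/32}(\zeta^+)$. The signs just found show that
$\delta/32\le\hat d(x)\le9\delta/32$. In particular,
$\hat W_x\subset B'$. The four disks $W_s$, $B^s$, $B'$, $\hat W_x$ lie
in $N(s)$, and each shares a disk of radius $c\delta$ with the next. By
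\eqref{eq:comparep},
\[
 |\hat a(x)+A|\le C_p\,\delta^{-2/p}\|\mu\|_{p,N(s)} .
\]
Since $u(x)<0$, we have $-\hat a(x)\le g(x)$, and so
\[
 A\le g(x)+C_p\,\delta^{-2/p}\|\mu\|_{p,N(s)} .
\]
The mean of $g$ over $B_{\delta/32}(\zeta^+)$ is at most
$C\delta^{-2/p}\|g\|_{L^p(N(s))}$. Averaging over this disk completes
the proof.
\end{proof}

\subsection{Coercivity on arbitrary open sets}

\begin{theorem}[Lower bounds for the energy]\label{thm:main}
Let $\Omega\subset\R^2$ be a bounded open set, and let
$u\in\V(\Omega)$.
\begin{enumerate}
\item[(i)] If $\eta>0$, then $u\in W^{1,2}_0(\Omega)$, the distribution
$TD^2u$ is a finite measure on all of $\R^2$, and
\begin{equation}\label{eq:main1}
 \|u\|_{L^\infty(\Omega)}+\|Du\|_{L^2(\Omega)}+|TD^2u|(\R^2)
 \le C\eta^{-2}|TD^2u|(\Omega).
\end{equation}
\item[(ii)] If $\Lambda<\infty$, then $u\in W^{1,1}_0(\Omega)$ and
\begin{equation}\label{eq:main2}
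 \|Du\|_{L^1(\Omega)}\le C\Lambda\,|TD^2u|(\Omega).
\end{equation}
\item[(iii)] If $\eta>0$ and $1<p<\infty$, then
\begin{equation}\label{eq:main3}
 \|D^2u\|_{L^p(\Omega)}\le C_p\,\eta^{-\max\{1,2/p\}}
 \|TD^2u\|_{L^p(\Omega)} .
\end{equation}
\end{enumerate}
The constant $C$ is absolute, and $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
We may assume that $u\ne0$. Under either hypothesis, all openings are
positive.

\smallskip
\noindent\textbf{Summation over the summits.}
We sum the $p$th powers in Proposition~\ref{prop:door} over $s\in S$,
using Lemma~\ref{lem:overlap} and Proposition~\ref{prop:onesided}. For
$p=1$, we first multiply by $(\delta_s/r_s)^2$ and recall that
$\delta_s\le2r_s$. This gives
\begin{equation}\label{eq:sum}
 \sum_{s\in S}\delta_s^2\,|a(s)|\le C\mu(\Omega).
\end{equation}
If $\eta>0$, put $\beta=\max\{1,2/p\}$. Since $\eta\le1$, the same
summation gives
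\[
 \sum_{s\in S}d(s)^2|a(s)|^p\le C_p\,\eta^{-\beta p}\|\mu\|_{p,\Omega}^p,
 \qquad1\le p<\infty .
\]
By Lemma~\ref{lem:chain}, each $x\in\Omega$ lies in a disk
$B_{5d(s)}(s)$ such that $|a(x)|\le CH_2(x)+|a(s)|$. Together with
\eqref{eq:H}, this yields
\begin{equation}\label{eq:spin}
 \|a\|_{L^p(\Omega)}\le C_p\,\eta^{-\beta}\|\mu\|_{p,\Omega},
 \qquad1\le p<\infty .
\end{equation}

\smallskip
\noindent\textbf{Proof of (iii) and (ii).}
By Fubini's theorem, every nonnegative measure $\sigma$ on $\Omega$
satisfies
\begin{equation}\label{eq:average}
 c\,\sigma(\Omega)\le\int_\Omega d(x)^{-2}\sigma(W_x)\,dx
 \le C\sigma(\Omega).
\end{equation}
By \eqref{eq:diskp},
\[
 \int_{W_x}|D^2u|^p\le C_p\|\mu\|^p_{p,W_x}+C_p\,d(x)^2|a(x)|^p .
\]
Thus (iii) follows from \eqref{eq:average} and \eqref{eq:spin}.

For (ii), let $s$ be the summit assigned to $x$ in
Lemma~\ref{lem:chain}. That lemma, \eqref{eq:disk1} and
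Lemma~\ref{lem:summit}(b) give
\[
 d(x)^{-2}\int_{W_x}|Du|\le CH_1(x)
 +C\Bigl(\frac{\mu(N(s))}{d(s)}+d(s)|a(s)|\Bigr).
\]
We integrate in $x$, using \eqref{eq:average}, \eqref{eq:H} and
Lemma~\ref{lem:overlap}:
\[
 \int_\Omega|Du|\le C\rho\,\mu(\Omega)+C\sum_{s\in S}r_s^3\,|a(s)| .
\]
Since $\rho\le\Lambda$ and $r_s^3\le\Lambda\delta_s^2$, estimate
\eqref{eq:sum} proves (ii).

\smallskip
\noindent\textbf{Regularization.}
Take a Whitney partition of unity $\{\varphi_i\}$ on $\Omega$ with
\[
 \varphi_i\in C_c^\infty(B_{d(x_i)/2}(x_i)),\qquad
 |D^k\varphi_i|\le Cd(x_i)^{-k}\quad(k=0,1,2),
\]
such that the disks $W_{x_i}$ have bounded overlap. Put
$w=\sum_i\varphi_iq_{x_i}$ in $\Omega$ and $w=0$ elsewhere. Then
$u-w=\sum_ih_i$, where $h_i=\varphi_i(u-q_{x_i})$ has compact support in
$\Omega$. The product rule and \eqref{eq:disk1} give
\[
 \|h_i\|_{L^\infty}+|TD^2h_i|(\R^2)\le C\mu(W_{x_i}).
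\]
The right-hand sides are summable. Hence $w\in C_0(\Omega)$ and
\begin{equation}\label{eq:u-w}
 |TD^2(u-w)|(\R^2)\le C\mu(\Omega).
\end{equation}

Fix $y\in\Omega$, and write $w=q_y+\sum_i\varphi_i(q_{x_i}-q_y)$. If
$y\in\supp\varphi_i$, then $W_{x_i}$ and $W_y$ share a disk of radius
$cd(y)$ centered at $y$. Moreover,
$\mu(W_{x_i}\cup W_y)\le Cd(y)^2H_2(y)$. Therefore \eqref{eq:compare}
gives $|D^2w(y)|\le C|a(y)|+CH_2(y)$. By \eqref{eq:H} and
\eqref{eq:spin} with $p=1$,
\begin{equation}\label{eq:w}
 \int_\Omega|D^2w|\le C\eta^{-2}\mu(\Omega).
\end{equation}

\smallskip
\noindent\textbf{Proof of (i).}
Fix a unit vector $e$. Consider a line in the direction $e$ along whose
intersection with $\Omega$ the function $\partial_{ee}w$ is integrable.
Let $I$ be a component of this intersection. The function $w$ vanishes
at both ends of $I$, so $\partial_ew$ vanishes at some point of $I$.
Hence the absolute values of the two end limits of $\partial_ew$ add up
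to at most $\int_I|\partial_{ee}w|$. The second derivative of
$w\mathbf 1_I$ along the whole line is therefore a measure of mass at
most $2\int_I|\partial_{ee}w|$. Summing over the components and
integrating over the lines, we obtain
\[
 |\partial_{ee}w|(\R^2)\le2\int_\Omega|\partial_{ee}w| .
\]
Each component of $TD^2w$ is a difference of two such derivatives. Thus
\eqref{eq:u-w} and \eqref{eq:w} give
$|TD^2u|(\R^2)\le C\eta^{-2}\mu(\Omega)$. The other two terms in
\eqref{eq:main1} are controlled by Lemma~\ref{lem:plane}.
\end{proof}

For smooth $\Omega$ and $u$, the term $|TD^2u|(\R^2)$ includes the
integral of the sliding speed along the wall. Thus \eqref{eq:main1} says
that the collisions in the interior control the total sliding. Part
(iii) has no analogue for $p=1$, by Ornstein's theorem \cite{Or}.

\subsection{Compactness and existence}

\begin{theorem}[Existence without boundary regularity]\label{thm:existence}
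Let Assumption~\ref{ass:lifting} hold, and suppose that
$\eta(\Omega)>0$. Then the sublevel sets of $\J$ in $\mathcal B$ are
compact in $W^{1,1}(\Omega)$. The minimum of $\J$ on $\mathcal B$ is
attained, and it equals $\inf_{\mathcal A}\J$.
\end{theorem}

\begin{proof}
Let $\psi_n=\psi_b+u_n\in\mathcal B$ have bounded energy. By
\eqref{eq:main1} and Lemma~\ref{lem:plane}, a subsequence of $u_n$
converges to a continuous function $u$, in $W^{1,1}(\R^2)$ and pointwise
outside a countable set. Since $\Omega$ is simply connected, the closed
set $\R^2\setminus\Omega$ has no isolated points. Each neighborhood of
one of its points therefore contains uncountably many others. It follows
that $u=0$ on $\R^2\setminus\Omega$, so $\psi_b+u\in\mathcal B$. The
lower semicontinuity of the total variation now gives compactness and
attainment.

Let $\psi$ be a minimizer. The proof of \cite[Theorem 5.5]{AG} is valid
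on every bounded open set, as noted there. It shows that the functions
$\psi_k=\sum_i\varphi_i\psi_{k,i}$ satisfy $\psi_k\to\psi$ in
$W^{1,1}(\Omega)$ and $\J[\psi_k]\to\J[\psi]$. Here $\{\varphi_i\}$ is a
locally finite partition of unity, and $\psi_{k,i}$ is a mollification
of $\psi$ at any sufficiently small scale. By Lemma~\ref{lem:plane},
applied to $\varphi_i\psi$, the function $\psi$ is continuous in
$\Omega$. We may therefore also require that
$\|\varphi_i(\psi_{k,i}-\psi)\|_{L^\infty}\le2^{-i}$. Then
$\psi_k-\psi\in C_0(\Omega)$, and so $\psi_k\in\mathcal A$.
\end{proof}

\section{Examples}\label{sec:examples}

We first show that the exponents in Theorem~\ref{thm:main} are optimal.
We then attach infinitely many small rooms to a hall, in order to
destroy coercivity and existence. The following lemma is used to
estimate the openings.

\begin{lemma}[Lower bounds for openings]\label{lem:openings}
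Let $B=B_r(z)$ and $B'=B_R(z')$ be contained in $\Omega$.
\begin{enumerate}
\item[(a)] Suppose that $z$ and $B'$ lie in a convex set
$U\subset\Omega$, and that $r\le R/3$. Then $\delta(B)\ge rR/\diam U$.
\item[(b)] Suppose that $z\in B'$, and that every closed arc of
$\partial B'$ of angle $2\pi/3$ meets $\partial\Omega$. Then $r\le R$
and $\delta(B)\ge\min\{r,\delta(B')/2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=|z-z'|$.

(a) If $t\ge r$, convexity gives $d\ge rR/t$ at the point where the
segment $[z,z']$ meets $\partial B$. If $t<r$, then
$\delta(B)\ge R-2r\ge r$.

(b) Some $\xi\in\partial B'\cap\partial\Omega$ satisfies
$|\xi-z|^2\le R^2+t^2-Rt\le R^2$, so $r\le R$. The point of $\partial B$
nearest to $z'$ shows that $\delta(B)\ge R-|t-r|$. If $t\ge r$, this is
at least $r$. If $t<r$, it equals $h:=R-r+t$. In that case every point
of $\partial B'$ is within distance $h$ of $\partial B$, so also
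$\delta(B)\ge\delta(B')-h$. We add the two bounds.
\end{proof}

\subsection{Two gears and an ellipse}

For $0<\tau\le1/2$, put $\ell=\sqrt{1-\tau^2}$ and
\[
 \Omega_\tau=B^+\cup B^-,\qquad B^\pm=B_1((\pm\ell,0)).
\]
The two circles cross at $(0,\pm\tau)$, and
$B_\tau(0)\subset\Omega_\tau$. Each circle passes at distance
$1-\ell\le\tau/2$ from the origin. Hence
$\tau/2\le\delta(B^\pm)\le2\tau$, and Lemma~\ref{lem:openings}(b) gives
\begin{equation}\label{eq:etagears}
 \tau/4\le\eta(\Omega_\tau)\le2\tau .
\end{equation}

For $0<\eps\le1/2$, put
\[
 w_\eps(x)=1-|x|^2-2\eps x_1x_2,\qquad \mathcal E_\eps=\{w_\eps>0\}.
\]
This ellipse has semiaxes $(1\pm\eps)^{-1/2}$, so its largest inscribed
disk has opening at most $C\eps$. On the boundary of any disk
$B\subset\mathcal E_\eps$ of radius $r$, we have
$0\le w_\eps\le C\delta(B)$, and the Fourier expansion of $w_\eps$
contains the term $-\eps r^2\sin2\theta$. Thus
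$\delta(B)\ge c\eps r^2$. Using Lemma~\ref{lem:openings}(a) for small
$r$, we obtain
\begin{equation}\label{eq:etaellipse}
 c\eps\le\eta(\mathcal E_\eps)\le C\eps .
\end{equation}

\begin{proposition}[Optimality of the exponents]\label{prop:sharp}
Let $0<\tau,\eps\le1/2$.
\begin{enumerate}
\item[(a)] There is $0\ne u\in\V(\Omega_\tau)$ for which each term on
the left of \eqref{eq:main1} is at least
$c\eta^{-2}|TD^2u|(\Omega_\tau)$, and
$\|Du\|_{L^1}\ge c\Lambda|TD^2u|(\Omega_\tau)$.
\item[(b)] Let $\Omega=\Omega_\tau$ if $1<p<2$, and let
$\Omega=\mathcal E_\eps$ if $2\le p<\infty$. There is
$0\ne u\in\V(\Omega)\cap W^{2,p}(\Omega)$ with
\[
 \|D^2u\|_{L^p(\Omega)}\ge c_p\,\eta^{-\max\{1,2/p\}}
 \|TD^2u\|_{L^p(\Omega)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) On $\Omega_\tau$, define
\begin{equation}\label{eq:gears}
 u_\tau(x)=2\ell x_1-\sgn(x_1)\,(|x|^2-\tau^2)^+ .
\end{equation}
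Outside $B_\tau(0)$, this function equals
$\pm(1-|x-(\pm\ell,0)|^2)$ for $\pm x_1>0$. Hence it is continuous and
vanishes on $\partial\Omega_\tau$. The two rooms rotate in opposite
directions, and $B_\tau(0)$ moves by translation. The measure
$TD^2u_\tau$ is carried by $\partial B_\tau(0)$, across which the normal
derivative has a jump of size $2\tau$. Therefore
\[
 |TD^2u_\tau|(\Omega_\tau)=4\pi\tau^2,\qquad u_\tau(\ell,0)=1,\qquad
 \|Du_\tau\|_{L^1}\ge c .
\]
Now use \eqref{eq:etagears}, \eqref{eq:etaLambda} and
Lemma~\ref{lem:plane}.

(b) For $p\ge2$, take $u=w_\eps$ in $\mathcal E_\eps$. Then
$|TD^2u|=4\eps$ and $|D^2u|\ge2$, and \eqref{eq:etaellipse} applies.

For $p<2$, we smooth the gears. Let $\chi\in C^\infty(\R)$ equal
$\sgn t$ for $|t|\ge1/2$. On the plane slit along
$\{y_1=0,\ |y_2|\ge1\}$, put
\[
 f(y)=(1-|y|^2)\cdot
 \begin{cases}
  \chi\bigl(y_1/(1-y_2^2)\bigr),&|y_2|<1,\\
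  \sgn y_1,&|y_2|\ge1 .
 \end{cases}
\]
The function $f$ is smooth there, and $TD^2f$ vanishes outside the set
$\{2|y_1|\le1-y_2^2\}$. On that set, $|D^2f|\le C/(1-y_2^2)$. Hence
$D^2f$ is $p$-integrable on it for $p<2$. The function
$u(x)=2\ell x_1+\tau^2f(x/\tau)$ agrees with $u_\tau$ outside
$B_\tau(0)$ and belongs to $\V(\Omega_\tau)\cap W^{2,p}(\Omega_\tau)$.
It satisfies $\|TD^2u\|_{L^p}\le C_p\tau^{2/p}$ and
$\|D^2u\|_{L^p}\ge c$.
\end{proof}

\subsection{A hall with infinitely many rooms}

The remaining examples follow the classical rooms-and-passages pattern
of Courant and Hilbert \cite{CH}. Let $Q=(-1,1)\times(-2,0)$ and
$z_n=(2^{-n},0)$. We consider
\begin{equation}\label{eq:hall}
 \Omega=Q\cup\bigcup_{n\ge1}R_n,\qquad R_n=z_n+r_nR^n,\qquad
 0<r_n\le2^{-n}/100 .
\end{equation}
Each model room $R^n\subset B_5(0)$ is congruent to some $\Omega_\tau$
or $\mathcal E_\eps$. It lies above the line $\{x_2=0\}$, except for a
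small cap cut off by a chord centered at the origin. The disks
$B_{20r_n}(z_n)$ are disjoint. Consequently, $\Omega$ is a Jordan domain
with rectifiable boundary, and it is Lipschitz near every boundary point
other than the origin. By Lemma~\ref{lem:openings}(a) and
Proposition~\ref{prop:eta},
\begin{equation}\label{eq:hallopen}
 \delta(B)\ge c_\Omega\,r(B)\qquad
 \text{for all disks }B\subset\Omega\text{ centered in }Q .
\end{equation}

By Theorem~\ref{thm:main}(ii) and Poincar\'e's inequality, the condition
$\delta(B)\ge c_\Omega r(B)^\gamma$ implies \eqref{eq:AG} on
$\V(\Omega)$ whenever $\gamma\le3/2$. This is the exact range.

\begin{proposition}[The threshold $3/2$]\label{prop:threshold}
For each $\gamma>3/2$, there is a domain of the form \eqref{eq:hall}
such that $\delta(B)\ge c_\Omega r(B)^\gamma$ for all disks
$B\subset\Omega$, and such that \eqref{eq:AG} fails on
$\V(\Omega)\cap W^{1,1}_0(\Omega)$.
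\end{proposition}

\begin{proof}
Choose the $r_n$ so small that $\tau_n:=r_n^{\gamma-1}\le1/2$. Let $R^n$
be a copy of $\Omega_{\tau_n}$ with one disk vertically above the other,
and let the chord have length $2\tau_n^2$. Both disks of $R_n$ satisfy
the hypothesis on $B'$ in Lemma~\ref{lem:openings}(b), and their
openings are at least $r_n\tau_n/2$. Thus a disk centered in $R_n$ has
radius $r\le r_n$ and opening at least
$\min\{r,r_n^\gamma/4\}\ge r^\gamma/4$. Together with
\eqref{eq:hallopen}, this gives the bound on the openings.

Transfer \eqref{eq:gears} to $R_n$ without changing its amplitude, and
extend it by zero. The resulting Lipschitz function $u_n$ lies in
$\V(\Omega)$. The energy is invariant under dilations, and the arc of
the cap adds at most $C\tau_n^2$ to it. Therefore
\[
 \frac{\|Du_n\|_{L^1(\Omega)}}{|TD^2u_n|(\Omega)}
 \ge\frac{c\,r_n}{\tau_n^2}=c\,r_n^{3-2\gamma}\longrightarrow\infty .
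 \qedhere
\]
\end{proof}

\subsection{Data without a minimizer}

In the ellipse $\mathcal E_\eps$, the saddle $x_1x_2$ has the same
boundary values as a rigid rotation with spin of order $1/\eps$. We show
that minimizing sequences still choose this rotation when the room has a
small door.

\begin{lemma}[An elliptic room with a small door]\label{lem:room}
Given $0<\eps\le1/2$ and $\lambda,M>0$, there is a model room $R$, a
translate of $\mathcal E_\eps$, with the following property. Let
$\Omega$ have the form \eqref{eq:hall}, with $R^n=R$ for some $n$. Let
$\psi_b$ satisfy Assumption~\ref{ass:lifting}, with
\[
 \int_\Omega|TD^2\psi_b|\le M,\qquad
 TD^2\psi_b=(2\lambda r_n^{-2},0)\quad\text{in }\Omega\cap B_{3r_n}(z_n).
\]
Then every minimizing sequence $\psi_k=\psi_b+u_k$ in $\mathcal B$
satisfies, for all large $k$,
\[
 \|u_k\|_{L^\infty(R_n)}\ge c\lambda/\eps,\qquad
 \|Du_k\|_{L^1(R_n)}\ge c\,r_n\lambda/\eps .
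\]
\end{lemma}

\begin{proof}
Let $U$ be a bounded Lipschitz domain, and let
$\Sigma\subset\partial U$ be an arc that is not contained in a circle or
a line. Then the $L^1(\Sigma)$ norm is a norm on $\K$. By
\eqref{eq:SK} and the trace theorem,
\begin{equation}\label{eq:arc}
 \|f\|_{W^{1,2}(U)}\le C_{U,\Sigma}|TD^2f|(U)
 \qquad\text{if }f=0\text{ on }\Sigma .
\end{equation}
For large $k$, we have $|TD^2u_k|(\Omega)\le3M$. Since $u_k$ vanishes on
three sides of $Q$, it follows that $\|Du_k\|_{L^2(Q)}\le CM$.

Let $\kappa\in(0,1/2)$ be a small number, to be chosen. Place
$R=z+\mathcal E_\eps$ so that
$\overline R\cap\{x_2\le0\}\subset B_\kappa(0)$. We translate and dilate
the whole problem so that $z_n=0$ and $r_n=1$. This changes neither the
energy nor the $L^2$ norms of gradients. Put
\[
 u^*(x)=\frac\lambda{2\eps}\,w_\eps(x-z),\qquad\text{so that}\qquad
 TD^2(\psi_b+u^*)=0\quad\text{in }R .
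\]
Let $v_k$ equal $u^*$ in $R$ and $u_k$ elsewhere. Choose a smooth radial
function $\chi$, with $0\le\chi\le1$, that vanishes for
$|x|\le\kappa^{1/2}$ and equals one for $|x|\ge\kappa^{1/4}$. Taking for
$\chi$ a fixed function of $\log|x|/\log\kappa$, we obtain
\[
 \int_{\R^2}\bigl(|D\chi|^2+|x|^2|D^2\chi|^2\bigr)\,dx
 \le\frac C{|\log\kappa|} .
\]
Since $\chi$ vanishes near $\partial R\cap\Omega$, the function
$\psi_b+\chi v_k$ belongs to $\mathcal B$.

Let $Y=\{\kappa^{1/2}<|x|<\kappa^{1/4}\}$. This annulus meets $\Omega$
only in $R$ and in the hall. On each of its circles, $v_k$ vanishes on
an arc. The one-dimensional Poincar\'e inequality therefore gives
\[
 \bigl\||x|^{-1}v_k\bigr\|_{L^2(Y)}\le C\|Dv_k\|_{L^2(Y)}
 \le C(M+\lambda/\eps).
\]
By the product rule, $TD^2(\psi_b+\chi v_k)$ differs from
\[
 \chi\,TD^2(\psi_b+v_k)+(1-\chi)\,TD^2\psi_b
\]
by a function bounded by $C(|D\chi||Dv_k|+|D^2\chi||v_k|)$. The
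Cauchy--Schwarz inequality gives
\[
 \pi\J[\psi_b+\chi v_k]\le|TD^2\psi_k|(\Omega\setminus R)+\omega,\qquad
 \omega=C\lambda\kappa^{1/2}
 +\frac{C(M+\lambda/\eps)}{|\log\kappa|^{1/2}} .
\]
Since $\psi_k$ is a minimizing sequence, it follows that
\[
 \limsup_{k\to\infty}|TD^2(u_k-u^*)|(R)
 =\limsup_{k\to\infty}|TD^2\psi_k|(R)\le\omega .
\]
The function $u_k-u^*$ vanishes on the upper half of $\partial R$. By
\eqref{eq:arc}, $\|u_k-u^*\|_{W^{1,2}(R)}\le C_\eps\omega$ for large
$k$. Both $\|u^*\|_{L^2(R)}$ and $\|Du^*\|_{L^1(R)}$ are at least
$c\lambda/\eps$. We choose $\kappa$, depending only on $\eps$, $\lambda$
and $M$, so that $C_\eps\omega$ is a sufficiently small multiple of
$\lambda/\eps$. Scaling back proves the lemma.
\end{proof}

\begin{theorem}[Nonexistence of minimizers]\label{thm:nonexistence}
\leavevmode
\begin{enumerate}
\item[(a)] There is a domain of the form \eqref{eq:hall} such that, for
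$\psi_b=x_1x_2$, every minimizing sequence in $\mathcal B$ satisfies
$\|D\psi_k\|_{L^1(\Omega)}\to\infty$. The same holds if the boundary
condition is $\psi-\psi_b\in W^{1,1}_0(\Omega)$, as in \cite{AG}.
\item[(b)] Let $h:(0,\infty)\to(0,1]$ be nondecreasing, with $h(0+)=0$.
There are a domain of the form \eqref{eq:hall} and a lifting
$\psi_b\in W^{2,1}(\R^2)$ such that
\[
 \delta(B)\ge c_\Omega\,r(B)\,h(r(B))
 \qquad\text{for all disks }B\subset\Omega,
\]
and such that every minimizing sequence in $\mathcal B$ satisfies
$\|\psi_k\|_{L^\infty(\Omega)}\to\infty$ and
$\|D\psi_k\|_{L^2(\Omega)}\to\infty$.
\end{enumerate}
In each of these cases, the infimum of $\J$ is not attained.
\end{theorem}

\begin{proof}
(a) Take $r_n=2^{-n}/100$, $\lambda_n=r_n^2$ and $\eps_n=r_n^4$. Every
domain \eqref{eq:hall} lies in $B_3(0)$, so we may take $M=18\pi$. Let
$R^n$ be the room that Lemma~\ref{lem:room} provides for
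$(\eps_n,\lambda_n,M)$. Then
\[
 \liminf_{k\to\infty}\|Du_k\|_{L^1(\Omega)}
 \ge c\,r_n\lambda_n/\eps_n=c/r_n\qquad\text{for every }n .
\]
The proof of the lemma also applies to the class of \cite{AG}. Indeed,
functions in $W^{1,1}_0(\Omega)$ have zero trace on the Lipschitz part
of the boundary. Moreover, $\chi\mathbf 1_{\Omega\setminus R}$ is smooth
in $\Omega$ and has bounded gradient, so multiplication by it preserves
$W^{1,1}_0(\Omega)$.

(b) Take $\lambda_n=2^{-n}$ and $\eps_n=4^{-n}$. Let
$\phi\in C_c^\infty(B_4(0))$ equal $x_1x_2$ on $B_3(0)$, and put
\[
 \psi_b(x)=\sum_{n\ge1}\lambda_n\,\phi\Bigl(\frac{x-z_n}{r_n}\Bigr).
\]
For any choice of the $r_n$, this function lies in
$W^{2,1}\cap W^{1,2}\cap L^\infty$, and
$\int|TD^2\psi_b|\le M:=\int|TD^2\phi|$. Let $R^n$ be given by
Lemma~\ref{lem:room}; it does not depend on $r_n$. By that lemma and the
Cauchy--Schwarz inequality, both $\|u_k\|_{L^\infty}$ and
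$\|Du_k\|_{L^2}$ have lower limit at least $c\,2^n$ for every $n$.

It remains to choose the $r_n$. Consider the disks in
$R^n\cup\{x_2<0\}$ that are centered in $R^n$. Their radii are at most
$3$. Lemma~\ref{lem:openings}(a) and the compactness argument of
Proposition~\ref{prop:eta} show that their ratios of opening to radius
are at least some $\eta_n\in(0,1]$. In $B_{20r_n}(z_n)$, the domain
$\Omega$ is a scaled copy of $R^n\cup\{x_2<0\}$. Hence every disk
$B\subset\Omega$ centered in $R_n$ has $r(B)\le3r_n$ and
$\delta(B)\ge\eta_nr(B)$. We choose $r_n$ so small that
$h(3r_n)\le\eta_n$. The other disks are covered by
\eqref{eq:hallopen}.

Finally, a minimizer would give a constant minimizing sequence. This is
impossible in (a) because admissible functions lie in $W^{1,1}(\Omega)$,
and in (b) because they are bounded.
\end{proof}

\section{Conclusions and future directions}

For planar stream functions that vanish continuously on the boundary,
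coercivity of the collision energy and Korn's inequality do not depend
on any regularity of that boundary. They can fail only in the presence
of almost closed circular rooms, and we have found the worst possible
dependence on the openings of such rooms. For the shape optimization
problems proposed in \cite{AG}, the single constraint
$\eta(\Omega)\ge\eta_0>0$ gives a uniform constant in \eqref{eq:main1}.

Three questions remain. First, the opening of a room does not record the
fine roughness of its wall, which may also resist rotation. A necessary
and sufficient condition for a given domain would have to account for
this. Second, we do not know whether a function of finite energy in
$W^{1,1}_0(\Omega)$ must belong to $C_0(\Omega)$ when $\Omega$ is simply
connected, has $\eta>0$ and is not Lipschitz. Third, the one-sided
estimate uses the sign of the stream function, so an extension to three
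dimensions would need a different argument.

\end{document}
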